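# Tight Bounds on the Number of Compact Solutions for the Weighted Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Goudet, Grelier and Lesaint restrict their constraint programming model of the weighted vertex coloring problem (WVCP) to compact colorings, also known as Grundy or greedy colorings. We ask how many solutions can survive this restriction. We prove that a graph has at most $\prod_v (m_v!)^{1/m_v}$ compact colorings with at most $\kappa$ colors, where $m_v$ is the smaller of $\kappa$ and the degree of $v$ plus one. Equality holds exactly for disjoint unions of cliques of size at most $\kappa$. In particular, the maximum over $n$-vertex graphs is $(\kappa!)^{n/\kappa}$ when $\kappa$ divides $n$. The proof gives a polynomial-space procedure that lists these colorings in time within a polynomial factor of the bound. When color symmetries are also broken and the number of colors is unrestricted, compactness divides the worst-case number of solutions by $e^{n+O(n/\ln n)}$. For arbitrary color domains the product bound fails, but it holds once each factor is increased by $0.3$.

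## 1 Introduction

An instance of the weighted vertex coloring problem (WVCP) is a graph $G=(V,E)$ with positive vertex weights. Each color class costs the weight of its heaviest vertex, and the goal is a legal coloring of least total cost. We write $n=|V|$ and $\Delta(v)$ for the degree of $v$, and $P_\kappa$ for the problem limited to $\kappa$ colors.

Formally, a map $s:V\to\{1,\dots,\kappa\}$ is a *legal coloring* if adjacent vertices get different colors. We call it *compact* if, in addition, every vertex $v$ has a neighbor of each color lower than $s(v)$. These are the Grundy colorings of [Christen and Selkow, 1979]. Now fix a *dominance order* on $V$ that lists the vertices by non-increasing weight. A legal coloring is a *d-solution* if it uses the colors $1,\dots,k$ for some $k$ and the first vertices of its classes appear in the order of their colors.

[Goudet *et al.*, 2023] show that a satisfiable $P_\kappa$ has an optimal compact d-solution. They enforce compactness in their primal model with a global constraint, MAX_LEFT_SHIFT, and observe that vertex $v$ then needs only $m_v=\min(\kappa,\Delta(v)+1)$ colors. They assess the benefit experimentally. This raises the question of how many solutions the constraint can leave in the worst case. To the best of our knowledge, the question has not been studied, either for WVCP or for Grundy colorings.

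The closest results concern maximal independent sets, since each class of a compact coloring is one in the graph left by the lower classes. A graph has at most $3^{n/3}$ such sets [Moon and Moser, 1965], and [Byskov, 2004] gives the exact maximum for each size. Enumerating them is the basis of exact algorithms for the Grundy number [Bonnet *et al.*, 2018]. Applying these bounds class by class does not give the exact growth rate of compact colorings (see Section 3). In another direction, the analysis of binary constraint satisfaction by [Feder and Motwani, 2002] yields the bound $(\kappa!)^{n/\kappa}$ for isolated solutions. For colorings, this covers only the *frozen* ones, in which each vertex sees all $\kappa-1$ other colors (see also [Bonamy *et al.*, 2021]). In a compact coloring, the higher colors of a vertex may all be free.

In this paper, we first describe a branching procedure governed by a potential function (Section 2). We deduce that the number of compact colorings is at most $\prod_v(m_v!)^{1/m_v}$, characterize equality, and obtain a matching enumeration algorithm (Section 3). This is the expression that [Brègman, 1973] proved for the permanent of a square 0/1 matrix with row sums $m_v$. Next, we count compact d-solutions and examine the effect of vertex reduction rules (Section 4). Lastly, we treat arbitrary color domains (Section 5).

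We use several known ideas. Branching on a closed neighborhood is standard for maximal independent sets (e.g. [Wood, 2011]), and merging non-adjacent vertices is due to [Zykov, 1949]. Bounds that are preserved along a search tree were developed for the permanent by [Huber, 2006; Huber and Law, 2008]. [Kuck *et al.*, 2019] observed empirically that a Brègman-type bound on the permanent is preserved if the branching is chosen adaptively. Our main lemma proves that, for compact colorings, such a choice always exists.

## 2 Branching Procedure

This section presents three rules that build a compact coloring one class at a time, and shows how to choose among them.

### 2.1 States and Rules

In the following definition, $H$ is the graph still to be colored and $k$ is the number of remaining colors. Color 1 is the class under construction, and $A$ is the set of vertices that may still join it.

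**Definition 1.** *A state is a triple $S=(H,A,k)$ where $H$ is a graph, $A\subseteq V(H)$ and $k\ge1$, with $A=V(H)$ if $k=1$. A solution of $S$ is a legal coloring $s:V(H)\to\{1,\dots,k\}$ such that:*

- *(a) every vertex of color 1 is in $A$;*
- *(b) every $v\in A$ with $s(v)>1$ has a neighbor of color 1;*
- *(c) every vertex $v$ has a neighbor of each color $j$ with $2\le j<s(v)$.*

*The state is terminal if $V(H)=\emptyset$ or $k=1$.*

The solutions of $(G,V,\kappa)$ are the compact colorings of $G$ with at most $\kappa$ colors. A terminal state has at most one solution. For $v\in A$, let $N_A[v]$ consist of $v$ and its neighbors in $A$. The rules below apply to non-terminal states.

**Rule 1 (close).** *If $A=\emptyset$, create the single child $(H,V(H),k-1)$.*

**Rule 2 (branch at $v\in A$).** *List $N_A[v]$ in any order as $u_1,\dots,u_t$. For each $i$, create the child*
$$S_i=\big(H-u_i,\ A\setminus(N_A[u_i]\cup\{u_1,\dots,u_{i-1}\}),\ k\big).$$

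**Rule 3 (merge at $v\in A$).** *If $|N_A[v]|>k$, create one child for each non-adjacent pair $\{u,u'\}\subseteq N_A[v]$. In this child, $u$ and $u'$ are replaced by one vertex of $A$ adjacent to all their neighbors. If there is no such pair, there is no child.*

**Lemma 1.** *For each rule, the solutions of a state map injectively into the disjoint union of the solution sets of its children.*

*Proof.* For Rule 1, a solution does not use color 1 by (a). Subtracting 1 from every color gives a solution of the child by (c).

For Rule 2, some $u_i$ has color 1 by (a) and (b). Take the least such $i$ and restrict the coloring to $H-u_i$. Condition (a) holds in $S_i$ by legality and the choice of $i$. Condition (b) holds because no vertex remaining in $A$ is adjacent to $u_i$. Condition (c) is unaffected.

For Rule 3, two vertices of $N_A[v]$ share a color and are therefore non-adjacent. Merge the first such pair in a fixed order, keeping their color. The coloring stays legal and no vertex loses a color from its neighborhood, so (a)–(c) hold.

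In each case, the solution can be recovered from the child and its image. □

### 2.2 Potential and Choice of a Rule

Let $a_m=(m!)^{1/m}$ for $m\ge1$. For $m\ge2$, let $x_m=\ln(a_m/a_{m-1})$ and $\sigma_m=m\,x_m$. Inequalities of the following kind go back to [Minc and Sathre, 1964].

**Lemma 2.** *For $m\ge2$:*

1. *$a_{m-1}=m\,e^{-\sigma_m}$;*
2. *$\ln2\le\sigma_m<1$, the sequence $(\sigma_m)$ is strictly increasing, and $(x_m)$ is positive and strictly decreasing;*
3. *$m(1-\sigma_m)^2<1/4$.*

*Proof.* Item 1 follows from $a_m^m=m\,a_{m-1}^{m-1}$. Together with the identity $\prod_{i=1}^{m-1}(1+1/i)^i=m^{m-1}/(m-1)!$, it gives
$$\sigma_m=\frac1{m-1}\sum_{i=1}^{m-1}i\ln(1+1/i),\qquad x_m=\frac{\sum_{i=1}^{m-1}i\ln(1+1/i)}{2\sum_{i=1}^{m-1}i}.$$
Thus $\sigma_m$ is a running average of a sequence that increases strictly from $\ln 2$ to the limit 1. Likewise, $2x_m$ is a running weighted average of the strictly decreasing sequence $\ln(1+1/i)$. This proves item 2.

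Since $\ln(1+1/i)>2/(2i+1)$, we have $0<1-i\ln(1+1/i)<1/(2i+1)$. The square of a mean is at most the mean of the squares, so
$$(1-\sigma_m)^2<\frac1{m-1}\sum_{i=1}^{m-1}\frac1{4i(i+1)}=\frac1{4m}.\qquad\square$$

In a state $(H,A,k)$, put $\ell(v)=k$ for $v\in A$ and $\ell(v)=k-1$ otherwise. We use two notions of *capacity*: the *local* capacity $m(v)=\min(\ell(v),\Delta_H(v)+1)$ and the *uniform* capacity $m(v)=\ell(v)$. For either one, the *potential* of the state is
$$\Phi(S)=\prod_{v\in V(H)}a_{m(v)}\ \ge 1 .$$
The *ratio* of a rule application is the sum of the potentials of the children divided by $\Phi(S)$.

**Lemma 3.** *For either notion of capacity, every non-terminal state admits a rule application of ratio at most 1, whatever order is used in Rule 2.*

*Proof.* If $A=\emptyset$, Rule 1 changes no capacity. If some $v\in A$ has capacity 1, then $v$ is isolated because $k\ge2$, and Rule 2 at $v$ has ratio 1. Assume now that $A\neq\emptyset$ and that all capacities in $A$ are at least 2. For $u\in A$, define
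$$x(u)=x_{m(u)},\qquad \sigma(u)=\sigma_{m(u)},\qquad y(u)=\sum_{u'\in N_A[u]}x(u'),\qquad q(u)=\frac{e^{\sigma(u)-y(u)}}{\sigma(u)} .$$

Consider a child $S_i$ of Rule 2 and let $u=u_i$. Vertex $u$ disappears, the capacity of each of its neighbors in $A$ drops by exactly one, and no capacity increases. By Lemma 2(1),
$$\frac{\Phi(S_i)}{\Phi(S)}\le\frac{e^{-(y(u)-x(u))}}{a_{m(u)}}=\frac{e^{-y(u)}}{a_{m(u)-1}}=x(u)\,q(u).\tag{1}$$

Let $\mu$ be the least capacity in $A$. Among the vertices of $A$ with capacity $\mu$, choose $z$ so that $t=|N_A[z]|$ is minimum.

*Case 1: $t\le\mu$.* Since $(x_m)$ is decreasing, $y(z)\le\mu x_\mu=\sigma_\mu$. Let $v$ be any vertex that maximizes $q$ over $A$. Since $(\sigma_m)$ is increasing,
$$q(v)\ge q(z)\ge\frac1{\sigma_\mu}\ge\frac1{\sigma(v)}.\tag{2}$$
By the definition of $q$, this implies $y(v)\le\sigma(v)<1$. The function $ye^{-y}$ is strictly increasing on $[0,1]$. Hence, by (1), the ratio of Rule 2 at $v$ is at most
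$$\sum_{u\in N_A[v]}x(u)q(u)\le y(v)q(v)=\frac{y(v)e^{-y(v)}}{\sigma(v)e^{-\sigma(v)}}\le1.\tag{3}$$

*Case 2: $t>\mu$.* Then $m(z)<\Delta_H(z)+1$, so $\mu=\ell(z)=k$. Consequently every $u\in A$ has capacity $k$ and satisfies $|N_A[u]|\ge t>k$. Let $p$ be the number of non-adjacent pairs in $N_A[z]$.

If $p<a_k$, apply Rule 3 at $z$. In each child, two vertices of capacity $k$ are replaced by one of capacity at most $k$, and no other capacity increases. The ratio is at most $p/a_k<1$.

If $p\ge a_k$, apply Rule 2 at $z$. Write $x=x_k$, $\sigma=\sigma_k$ and $j=t-k$. Let $r_i$ be the number of non-neighbors of $u_i$ among $u_1,\dots,u_{i-1}$, so that $\sum_ir_i=p$. In $S_i$, at least $t-1+r_i$ vertices other than $u_i$ leave $A$, and their capacities drop from $k$ to $k-1$. Therefore
$$\frac{\Phi(S_i)}{\Phi(S)}\le\frac{e^{-x(t-1+r_i)}}{a_k}=\frac{e^{-xr_i}}{k\,e^{xj}} .$$
By Lemma 2, $xp\ge xa_{k-1}=\sigma e^{-\sigma}\ge\frac12\ln2$. Repeated use of $\alpha+\beta\le1+\alpha\beta$ for $\alpha,\beta\in[0,1]$ bounds the sum of the numerators:
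$$\sum_{i=1}^te^{-xr_i}\le t-1+e^{-xp}\le t-1+2^{-1/2}<t-0.29 .$$
For the denominator, completing the square in $j$ and using Lemma 2(2–3) gives
$$k\,e^{xj}\ge k+\sigma j+\frac{\sigma^2j^2}{2k}\ge k+j-\frac{k(1-\sigma)^2}{2\sigma^2}>t-\frac1{8(\ln2)^2}>t-0.27 .$$
The ratio is again strictly less than 1. □

## 3 Upper Bound on the Number of Compact Colorings

Theorem 1 is our main result. We denote by $C_\kappa(G)$ the number of compact colorings of $G$ with at most $\kappa$ colors.

**Theorem 1.** *For every graph $G$ and every $\kappa\ge1$, with $m_v=\min(\kappa,\Delta(v)+1)$,*
$$C_\kappa(G)\le\prod_{v\in V}(m_v!)^{1/m_v}\le(\kappa!)^{n/\kappa}.$$
*The first inequality is an equality if and only if every component of $G$ is a clique with at most $\kappa$ vertices. Both are equalities if and only if every component is a clique with exactly $\kappa$ vertices.*

*Proof.* Use local capacities. A terminal state has at most one solution and potential at least 1. By Lemmas 1 and 3 and induction on $|V(H)|+k$, every state $S$ has at most $\Phi(S)$ solutions. The root state $(G,V,\kappa)$ gives the first inequality. The second holds because $(a_m)$ is strictly increasing, and it is tight exactly when all $m_v=\kappa$.

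Both sides of the first inequality are multiplicative over components. For a clique with $m\le\kappa$ vertices, both equal $m!$. Conversely, let $G$ be connected with $n\ge2$, and suppose that equality holds. Then $\kappa\ge2$, all capacities at the root are at least 2, and every rule application at the root has ratio at least 1.

Case 2 of Lemma 3 is therefore impossible, and (3) is tight for every maximizer $v$ of $q$. This forces $y(v)=\sigma(v)$, so (2) is tight and $m(v)=\mu$. It also forces every neighbor of $v$ to maximize $q$. By connectivity, every vertex $v$ has capacity $\mu$ and $y(v)=\mu x_\mu$. Hence $G$ is $(\mu-1)$-regular, with $\mu\le\kappa$.

Replacing $\kappa$ by $\mu$ changes neither side of the inequality, so assume $\kappa=\mu$. Apply Rule 2 at any vertex $v$. There are $\mu$ children, and the right side of (1) equals $1/\mu$ for each. If $u_h$ and $u_i$ are non-adjacent with $h<i$, the capacity of $u_h$ also drops in $S_i$. Then (1) is strict and the ratio is less than 1, a contradiction. So $v$ and its neighbors form a clique, which by regularity and connectivity is all of $G$. □

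The same bound holds for the optimal colorings under any objective that is strictly increasing in the color of each vertex, since these are compact. An example is minimum sum coloring, where disjoint cliques again attain the bound.

For comparison, applying the bound of [Byskov, 2004] to each class in turn gives the growth rate $\beta_\kappa=\max_{m\ge1}(m\,\beta_{\kappa-1}^{m-1})^{1/m}$. Even starting from the elementary exact value $\beta_2=\sqrt2$, one gets $\beta_3=2^{7/8}>6^{1/3}$. Taking $m=\kappa$ then shows inductively that $\beta_\kappa>a_\kappa$ for all $\kappa\ge3$. The excess comes from cliques that are too large to be colored. Case 2 of Lemma 3 removes the contribution of such cliques and of neighborhoods close to them.

**Theorem 2.** *The compact colorings of $G$ with at most $\kappa$ colors can be listed without repetition in polynomial space and in time $n^{O(1)}\prod_v(m_v!)^{1/m_v}$.*

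*Proof.* We may assume $\kappa\le n$. Explore the states depth-first from $(G,V,\kappa)$, using local capacities and a fixed order in Rule 2. A non-terminal state has at most $2n$ possible rule applications, each with at most $n^2$ children. Compute their ratios to within $1/(2n)$, which takes polynomial time, and choose the smallest. By Lemma 3, the chosen ratio is at most $1+1/n$.

Rules 2 and 3 reduce the number of vertices, and Rule 1 is used neither at the root nor twice in a row. The depth is thus at most $2n$, and the total potential at any depth is at most $e^2$ times that of the root. Since every potential is at least 1, this also bounds the number of states at that depth.

At a terminal state, take its only candidate solution and undo the rules to obtain a map on $V$. Output this map if it is a compact coloring of $G$ and the injections of Lemma 1 send it along the current branch. Each compact coloring is output exactly once. □

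On the extremal graphs of Theorem 1, this time is within a polynomial factor of the size of the output. Theorem 2 concerns enumeration, and we do not claim a faster way of finding a single optimal WVCP solution.

## 4 Solutions of the Primal Model

This section adds the other ingredients of [Goudet *et al.*, 2023], namely symmetry breaking and vertex reduction. The vertex colorings allowed by their primal model with MAX_LEFT_SHIFT are the compact d-solutions. For fixed $\kappa$, the worst-case number of d-solutions is $\Theta(\kappa^n)$, attained by the edgeless graph. Theorem 3 shows that compactness lowers it to $\Theta(a_\kappa^n)$, where $a_\kappa\sim\kappa/e$ for large $\kappa$.

### 4.1 Impact of Symmetry Breaking

Let $D(n,k)$ be the maximum number of compact d-solutions with exactly $k$ colors, over all $n$-vertex instances and dominance orders. Permuting colors does not preserve compactness, so one cannot simply divide the bound of Theorem 1 by $k!$. The resulting estimate is nevertheless correct within a factor $e^k$.

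**Theorem 3.** *For $1\le k\le n$,*
$$e^{-k}(k!)^{n/k-1}\ \le\ D(n,k)\ \le\ \frac{(k!)^{n/k}}{a_1a_2\cdots a_k}\ \le\ e^{k}(k!)^{n/k-1}.$$

*Proof.* Write $n=tk+r$ with $0\le r<k$. Take $t$ disjoint cliques of size $k$ and one of size $r$, and put one of the $k$-cliques first in the dominance order. There are $(k!)^{t-1}r!$ compact d-solutions, all with $k$ colors. The lower bound follows from $r!/a_k^r\ge r!/k^r\ge e^{-k}$. The last inequality follows from $a_j\ge j/e$.

For the middle inequality, use uniform capacities and build a tree of states from $(G,V,k)$. Vertices keep their dominance order, and a merged vertex takes the earlier of the two positions. Call a state *fresh* if it is the root or was created by Rule 1. At a fresh non-terminal state, apply Rule 2 at the first vertex $v$ with $u_1=v$, and keep only the child $S_1$. At every other non-terminal state, apply Lemma 3.

For a state $S=(H,A,j)$, define
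$$\Psi(S)=\begin{cases}\Phi(S)/(a_1\cdots a_j)&\text{if }S\text{ is fresh,}\\ \Phi(S)/(a_1\cdots a_{j-1})&\text{otherwise.}\end{cases}$$
The retained child of a fresh state has potential at most $\Phi(S)/a_j$. The children of any other state have the same denominator as their parent. So the sum of $\Psi$ over the children never exceeds its value at the parent, and its sum over the leaves is at most $a_k^n/(a_1\cdots a_k)$.

Now follow a compact d-solution $s$ with exactly $k$ colors through the injections of Lemma 1. At a fresh state $(H,V(H),j)$, the vertices of $H$ represent exactly the vertices of $G$ with color at least $k-j+1$. The first of these has color $k-j+1$, because $s$ is a d-solution. Hence the first vertex of $H$ has color 1 in the current state, and $s$ passes to the retained child.

As $s$ uses color $k$, the graph does not become empty along the way. So $s$ ends at a fresh terminal state with $j=1$, where $\Psi=1$. Distinct solutions end at distinct terminal states, which proves the bound. □

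With no limit on the number of colors, the worst-case number of d-solutions is the Bell number $B_n$. Let $D(n)$ be the corresponding maximum for compact d-solutions.

**Corollary 1.** $D(n)=B_n\,e^{-n+O(n/\ln n)}$.

*Proof.* Let $n$ be large. Put $\tau_k=k^n/k!$, $M=\max_k\tau_k$ and $K=\lceil3n/\ln n\rceil\le n$. For $k\ge K$,
$$\tau_{k+1}/\tau_k\le e^{n/k}/(k+1)\le n^{1/3}/K\le1/e .$$
Thus $M$ is attained at some $k\le K$, and $e^k\tau_k\le e^KM$ for all $k$. Dobiński's formula $eB_n=\sum_{k\ge1}\tau_k$ gives $M\le eB_n\le(K+1)M$.

At the maximizing $k$, Theorem 3 and $a_k\ge k/e$ give $D(n)\ge e^{-n-K}M$.

For the upper bound, use $k!\le ek(k/e)^k$. For $\sqrt n<k\le n$, Theorem 3 gives
$$D(n,k)\le e^k\tau_k\,e^{-n}(ek)^{n/k}\le e^{-n+K}M\,(en)^{\sqrt n}.$$
There are at most $n^{n/2}$ solutions with at most $\sqrt n$ colors. This is less than $e^{-n}M$, since $M\ge K^{n-K}=n^{(1-o(1))n}$. Summing over $k$ completes the proof. □

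### 4.2 Impact of Vertex Reduction

Disjoint cliques are easy instances, so one may hope that reduced instances have far fewer solutions. Rule R1 of [Goudet *et al.*, 2023] compares a vertex $u$ with a clique $C$. It starts a counter at $d=\Delta(u)+1$, can decrease it only when $d\le|C|$, and removes $u$ only if the final value is at most $|C|$. Their rule R2 requires the open neighborhood of $u$ to be contained in that of another vertex. These rules lower the worst-case growth rate by a factor of at most $3^{1/(2\kappa)}$.

**Proposition 1.** *Let $\kappa\ge3$ and let $2\kappa$ divide $n$. There is an $n$-vertex graph such that, for all weights, neither R1 nor R2 removes a vertex and $P_\kappa$ has at least $3^{-n/(2\kappa)}(\kappa!)^{n/\kappa-1}$ compact d-solutions.*

*Proof.* Let each component consist of two $\kappa$-cliques joined by a perfect matching. The graph is $\kappa$-regular with clique number $\kappa$, so R1 never applies. By regularity, R2 would need two non-adjacent vertices with $\kappa$ common neighbors, but such vertices have at most two.

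Every vertex lies in a $\kappa$-clique. So every legal $\kappa$-coloring is compact, and exactly one of its $\kappa!$ color permutations is a d-solution. At least a third of the permutations of $\kappa$ elements are derangements, so each component has at least $(\kappa!)^2/3$ legal colorings. □

## 5 Arbitrary Color Domains

During search, decisions and propagation replace the initial domains by arbitrary finite sets $L(v)$ of colors. This section bounds the number of compact colorings with $s(v)\in L(v)$ for all $v$.

The natural guess $\prod_va_{|L(v)|}$ is false. Take a triangle $c_1c_2c_3$ with $L(c_i)=\{i\}$ and a triangle $u_2u_3u_4$ with $L(u_j)=\{1,j\}$. Join $u_j$ to $c_i$ whenever $2\le i<j$. Any one of $u_2,u_3,u_4$ can take color 1, which gives three compact colorings, whereas the product is $2^{3/2}<3$.

A slightly larger factor suffices. It is the one used for the permanent by [Huber and Law, 2008], and the proof adapts their argument. For $m\ge1$, let
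$$h_m=m+\tfrac12\ln m+e-1,\qquad b_m=h_m/e,$$
and let $b_0=0$.

**Theorem 4.** *For any finite domains $L(v)$, at most $\prod_vb_{|L(v)|}$ compact colorings satisfy $s(v)\in L(v)$ for all $v$. Moreover, $b_m<a_m+0.3$ for all $m\ge1$.*

*Proof.* Stirling's inequality gives $e\,a_m\ge m(2\pi m)^{1/(2m)}\ge m+\frac12\ln(2\pi m)$. Hence $b_m-a_m\le(e-1-\frac12\ln2\pi)/e<0.3$.

For $m\ge2$, put $h=h_{m-1}\ge m+\frac13$. Bounding the exponential series by a geometric one gives
$$h\,e^{1/h}\le h+1+\frac1{2h-2/3}\le h+1+\frac1{2m}\le h_m.\tag{4}$$

We prove the bound for a larger family. Call a legal coloring *$L$-compact* if, for each $v$, we have $s(v)\in L(v)$ and every color of $L(v)$ below $s(v)$ appears on a neighbor of $v$. If $s(u)=j$, this property is preserved by deleting $u$ and removing $j$ from the domains of its neighbors.

We use induction on $n$. The cases of an empty graph or an empty domain are immediate. If some domain is a singleton, delete its vertex as above. The product does not increase, since $b_1=1$ and $(b_m)$ is increasing.

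Otherwise, let $j$ be the least color in any domain and let $A=\{u: j\in L(u)\}$. For $u\in A$, put $x(u)=1/h_{|L(u)|-1}$ and $y(u)=\sum_{u'\in N_A[u]}x(u')$. Choose $v\in A$ minimizing $y$. Every $L$-compact coloring gives color $j$ to some $u\in N_A[v]$. By (4), the corresponding deletion multiplies the product by at most
$$\frac{e^{-(y(u)-x(u))}}{b_{|L(u)|}}\le e\,x(u)\,e^{-y(u)}\le e\,x(u)\,e^{-y(v)} .$$
The sum over $u\in N_A[v]$ is at most $e\,y(v)e^{-y(v)}\le1$, and the induction hypothesis completes the proof. □

Table 1 compares the growth rates per vertex obtained above.

| $\kappa$ | 3 | 4 | 5 | 10 |
|---|---|---|---|---|
| d-solutions (exact) | 3 | 4 | 5 | 10 |
| compact d-solutions (exact, $a_\kappa$) | 1.82 | 2.21 | 2.61 | 4.53 |
| compact d-solutions after R1 and R2 (lower bound) | 1.51 | 1.93 | 2.33 | 4.29 |
| compact colorings, any domains of size $\kappa$ (upper bound, $b_\kappa$) | 1.94 | 2.36 | 2.77 | 4.73 |

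Table 1: Worst-case growth rates of the number of solutions, rounded to two decimals.

## 6 Conclusion

We proved a sharp bound on the number of compact colorings in terms of the degrees and the number of colors, identified the extremal graphs, and gave a matching enumeration procedure. For the primal model of WVCP with a fixed number $\kappa$ of colors, compactness lowers the worst-case growth rate from $\kappa$ to exactly $(\kappa!)^{1/\kappa}$.

Two questions remain open. The first is the exact maximum of $C_\kappa(G)$ when $\kappa$ does not divide $n$, for which $(\kappa!)^{\lfloor n/\kappa\rfloor}(n\bmod\kappa)!$ is the natural candidate. The second is whether $b_m$ can be replaced by $a_m$ in Theorem 4 when every domain is an initial interval $\{1,\dots,\kappa_v\}$.
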